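# Preemption, Invariance, and Essential Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which variables may be dropped from a causal model without changing the verdict on whether $C$ caused $E$? I answer this question for criteria that consult only a model's diagram, and for all theories of causation that accept certain standard judgments. Call it a *conflict* when two paths separate, rejoin, and may have opposite signs. A theory which counts preempters as causes, and requires a path from cause to effect, cannot let a conflict be erased. If it denies that switches are causes, it must also keep the variable where a conflict begins. If it denies that short circuits are causes, it must keep the variable where a conflict ends. I prove that these are the only obstacles: a single theory survives every other removal. This holds for all finite acyclic models with unsigned diagrams, for monotone models with signed diagrams, and, given the judgment about short circuits, for all Boolean models with partly signed diagrams. The result also settles how far invariance determines a theory of monotone models. Without the judgments about switches and short circuits, a maximally invariant theory of two-valued causes and effects is fixed by eight cases. With either of them, no finite list of cases will fix it.

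---

A causal model leaves most of the world out. If we are to read token causation off such a model, we need to know what can safely be left out. Halpern & Hitchcock (2010, §4.1) suggested that extra variables matter only when they alter a model's 'topology', for instance by creating a new directed path, and they posed a precise characterization as an open project. Halpern (2016) showed that the verdicts of the Halpern–Pearl definition can alternate forever as variables are added. Gallow (2018, 2021) approached the problem from the other side. He chose a class of removable variables, and designed a theory whose verdicts survive their removal. He also argued that this invariance, together with a few shared judgments, leaves little room for rivals.[1]

Two questions remain. How much invariance can a theory have? It isn't obvious that there is a maximum, since removals which are harmless one at a time may be disastrous in combination. And how far does invariance determine the theory?

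Below, I answer both questions for removals licensed by a diagram (§1). Given some standard judgments (§2), there is a greatest class of removals that a theory can survive, and it has a simple description (§3). For unsigned diagrams, it turns out to be Halpern & Hitchcock's topological class or, in essence, Gallow's class, depending upon the judgments accepted. Once we may distinguish stimulatory from inhibitory connections, it is much larger. The proof assigns each model a normal form, and this yields a theory which attains the maximum (§4). For monotone models, maximal invariance reduces the choice of a theory to finitely many cases only if we give up the judgments about switches and short circuits (§5).

[1] Figure numbers refer to Gallow (2018). Gallow (2023) pursues a one-way requirement, that added variables never retract a causal claim. Eiter & Lukasiewicz (2006) give reductions which preserve the verdicts of one fixed definition, and Beckers (2021) defines an equivalence between models in terms of ancestry and sufficiency. The question here differs in quantifying over theories.

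## 1 Models and Diagrams

A *causal model* $\mathcal M$ has finitely many variables. Each has a finite, linearly ordered range of at least two values, and each value is classified as *default* or *deviant*. Each variable $V$ has an equation $V := \phi_V(\mathbf{PA}(V))$, and there are no loops. I count $X$ as a parent of $V$ only if $\phi_V$ really varies with $X$. An exogenous variable is one whose equation is a constant, its actual value.

Two distinct variables, $C$ and $E$, are singled out, and $E$ is not an ancestor of $C$. A *theory* says, of each model in its domain, whether $C$'s actual value caused $E$'s. I assume only that theories ignore notation: renaming variables or values, or reversing the order on a range, makes no difference.

Let $\mathbf H$ be a set of variables containing neither $C$ nor $E$. To *remove* $\mathbf H$ is to substitute the equations of its members wherever they occur, and then discard them. Call the result $\mathcal M^{-\mathbf H}$.[2]

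A *diagram* is an acyclic directed graph containing $C$ and $E$, with no path from $E$ to $C$ and at most one arrow between any two variables. A variable or arrow is *relevant* if it lies on a path from $C$ to $E$. Relevant arrows may carry a sign, $+$ or $-$. The sign of a fully signed path is the product of the signs of its arrows.

A model *fits* a diagram if they have the same variables, every parent is joined to its child by an arrow, and the signs are respected. That is, whatever the values of its other arguments, $\phi_V$ is non-decreasing in $X$ if $X\to V$ is positive, and non-increasing in $X$ if it is negative. A diagram may contain arrows which are idle in a given model, as when some background condition has disabled a connection.

I will consider three settings.

| Setting | Models | Diagrams |
|---|---|---|
| *Bare* | all models | no arrows signed |
| *Signed* | models which fit a diagram with all relevant arrows signed | all relevant arrows signed |
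| *Boolean* | all models with two-valued variables | any relevant arrows may be signed |

Networks of ordinary stimulatory and inhibitory neurons belong to all three.

> **Survival**
> A theory *survives* the removal of $\mathbf H$ from a diagram $\Gamma$ iff it gives $\mathcal M$ and $\mathcal M^{-\mathbf H}$ the same verdict whenever $\mathcal M$ fits $\Gamma$ and both models belong to the setting.

[2] Gallow permits the removal of exogenous variables, and of *interpolated* variables: those with one parent and at most one child, where the parent isn't also a parent of the child. He also requires that all equations remain surjective. I don't impose this requirement.

## 2 Conflicts

Here are three familiar cases. In each, $C=1$, the value 1 is deviant, and the value 0 is default.

$$
\begin{array}{lll}
\text{(i)} & B:=\neg C, & E:=C\vee B\\
\text{(ii)} & D:=\neg C,\quad B:=\neg D, & E:=B\vee D\\
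\text{(iii)} & B:=C,\quad R:=C\wedge\neg B, & E:=\neg R
\end{array}
$$

In (i), $C$ brings about $E$ while suppressing a backup. In (ii), $C$ merely selects the route by which $E$ will come about. In (iii), $C$ threatens to trigger a preventer of $E$, and cancels its own threat. Apart from background and interpolated variables, these are Gallow's figures 6, 10, and 9. He counts $C$ as a cause in the first case only.[3]

The three cases share a shape. A *conflict* in a diagram is a pair of distinct paths of relevant arrows from a variable $D$ to a variable $R$, such that:

- the paths share no other variable; and
- they are not both fully signed with the same sign.

Borrowing Gallow's terms, $D$ is the conflict's *departure* and $R$ is its *return*. The other variables on the two paths form its *interior*.[4]

A *conflict model* consists of a path from $C$ to $D$, two paths from $D$ to $R$ which share no other variable, and a path from $R$ to $E$, perhaps along with some isolated variables. We allow $D=C$ and $R=E$. Every variable has two values, one default and one deviant. A variable with one parent copies or negates it. And $R$ is a conjunction or disjunction of its two parents, either of which may be negated, so arranged that $R$ takes the same value whichever value $D$ takes. Cases (i)–(iii) are conflict models.

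> **Connection** If there is no path from $C$ to $E$, then $C$ didn't cause $E$.
>
> **Preemption** In a conflict model where $C,D,R$, and $E$ have deviant values, $C$ caused $E$.
>
> **Switch** In a conflict model where $D$ has a default value, and $C,R$, and $E$ have deviant values, $C$ didn't cause $E$.
>
> **Short Circuit** In a conflict model where $R$ has a default value, and $C,D$, and $E$ have deviant values, $C$ didn't cause $E$.

The last two judgments are more contentious than the first two, so I'll treat them as optional. A *package* consists of Connection, Preemption, and neither, one, or both of the others. The *minimal* package has neither, and the *full* package has both.

[3] On switches, see Sartorio (2005). On short circuits, see Hall (2007). For doubts about the appeal to defaults, see Blanchard & Schaffer (2017).

[4] A fully signed conflict is a version of what Mangan & Alon (2003) call an incoherent feed-forward loop. On signed causal graphs, see VanderWeele & Robins (2010).

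## 3 The Limit of Invariance

Remove $B$ from (i), and $E$'s equation becomes constant. Remove $D$ from (ii), or $R$ from (iii), and we are left with a case of preemption. Each removal reverses a verdict. This suggests a definition.

> **Admissible Removal**
> Given a package, the *essential* variables are $C$, $E$, the departures of conflicts (if the package includes Switch), and the returns of conflicts (if it includes Short Circuit). The removal of $\mathbf H$ from a diagram is *admissible* iff
>
> (a) $\mathbf H$ contains no essential variable; and
>
> (b) every conflict has an interior variable outside $\mathbf H$.

My main result is that the three small examples already exhibit everything that can go wrong.

> **The Limit of Invariance**
> Take any package in the bare or signed setting, or any package including Short Circuit in the Boolean setting. Then:
>
> (a) a theory which accepts the package survives only admissible removals; and
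>
> (b) some theory accepts the package and survives all admissible removals.

(See **Propositions 1** and **2** in the appendix.) Call a theory of the second kind *maximally invariant*. Whatever removal is survived by any theory accepting the package, this one survives it too.

### 3.1 Topology and Interpolation

In a bare diagram, whenever two relevant paths separate and rejoin, we have a conflict. So, for the minimal package, a removal is admissible iff distinct paths from $C$ to $E$ remain distinct. This is the topological condition that Halpern & Hitchcock had in mind. The theorem says that it is exactly right, when it is understood as a limit on all theories accepting that package.

In a bare diagram, a variable is a departure iff it has two or more relevant outgoing arrows: follow two of them towards $E$, and stop where the paths first meet. Likewise, it is a return iff it has two or more relevant incoming arrows. So, for the full package, the admissible removals are those which discard irrelevant variables, and variables with one relevant arrow in and one out, without fusing two paths. Irrelevant variables aside, this is Gallow's criterion. No theory which shares his judgments could improve upon it by looking at arrows alone.

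With signs, we can do much better. A variable may have any number of parents and children, and its removal may fuse any number of paths. If a diagram has no conflicts, then everything between $C$ and $E$ may go. In a neuron network, only the places where opposed influences separate and meet need to be kept, along with enough of what lies between to keep those influences apart.

### 3.2 Two Failed Extensions

Part (b) of the theorem is delicate, as two natural extensions show.

First, suppose that we combine partly signed diagrams with many-valued variables. Let $C=1$, and let

$$X:=C,\qquad Y:=C,\qquad V:=X+(X\vee Y),\qquad E:=\begin{cases}0&\text{if }V=1\\1&\text{otherwise.}\end{cases}$$

Let $C=1$ and $E=1$ be deviant. Every arrow but $V\to E$ is positive, so there is no conflict. Yet removing $V$ leaves $E:=X\vee\neg Y$, a case of preemption, while removing $X,Y$, and $V$ makes $E$ constant. No theory which accepts Connection and Preemption survives both removals. The theorem tells us that this cannot happen with two-valued variables, given Short Circuit.

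Second, suppose that our criterion consults the defaults. Call a conflict *charged* if both of its ends have deviant values. Switches and short circuits are uncharged, and it is tempting to think that we may ignore them. So permit any removal after which each charged conflict is still charged and still has an interior, and no uncharged conflict has become charged. (When an end of a conflict is removed, its role passes to the nearest remaining variable on the way to $C$ or $E$.) Let $C=1$, with 1 deviant and 0 default, and let

$$X:=\neg C,\quad U:=\neg C,\quad V:=U,\quad B:=X\wedge(V\vee\neg U),\quad E:=\neg B\vee V.$$

Only $C$ and $E$ are deviant. The one charged conflict pairs $C\to X\to B\to E$ with $C\to U\to V\to E$. We are permitted to remove $V$. This leaves $B:=X$ and $E:=\neg B\vee U$, a case of preemption. We are also permitted to remove $X$ and $U$ instead, leaving $V:=\neg C$ and $B:=\neg C\wedge V$. From that model we may remove $B$, and then $E$ is constant. So the tempting criterion is inconsistent with Connection and Preemption.

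I won't attempt to classify criteria which consult defaults or whole equations. Nor will I settle part (b) in the Boolean setting without Short Circuit.

## 4 Reducts

To prove part (b), we must show that no sequence of admissible removals and reinsertions leads from a case of preemption to a case which the package declares non-causal. I do this by finding a normal form. Here is how it works in the signed setting.

First, *trim* the model. Fix the background at its actual values, and discard idle arrows and irrelevant variables. Next, substitute away all the inessential variables, but keep track of signs. Where a remaining variable $X$ occurs in an equation, write $X^+$ if it arrived by a positive path and $X^-$ if it arrived by a negative one. Treat these as separate arguments, fed by separate arrows.[5] The substitution may have made more arrows idle, and so dissolved some conflicts. So trim again, and repeat until nothing changes. The outcome is the model's *reduct*.

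For instance, the reduct of (i) has the single equation

$$E:=C^+\vee\neg C^-.$$

The appendix defines reducts in all three settings, and shows that admissible removals never change them. So any theory stated in terms of reducts survives every admissible removal. In the bare and signed settings the converse holds too, so that the maximally invariant theories are precisely the functions of reducts which accept the package. (See **Proposition 3**.)

One such theory is especially simple. Following Gallow, call a path from $C$ to $E$ *productive* if each of its variables has a deviant value and can be assigned a default contrast, in such a way that each arrow transmits the contrast. An arrow does this if feeding its tail's contrast through that arrow alone, with all other arguments at their actual values, gives its head's contrast.

> **Reduced Production**
> $C$ caused $E$ iff there is a productive path from $C$ to $E$ in the reduct.

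This theory accepts the package used to define the reduct, and it is maximally invariant. Both claims remain true if we add that counterfactual dependence also suffices for causation.

Take the full package in the signed setting. Double prevention (Gallow's figure 13) counts as causation, since the default variable in the middle vanishes from the reduct. Switches and short circuits don't, since their default departures and returns remain. Or consider the model which Gallow extracts from his figure 19a:

$$B:=\neg C,\qquad H:=\neg C,\qquad E:=B\vee C\vee\neg H.$$

To count $C=1$ as a cause here, he uses forking paths and a mixture of local and global dependence. But the two positive paths fuse, and the reduct is just the reduct of (i). A single productive path is enough.

[5] Giving different paths different arguments is the idea behind path-specific effects (Avin, Shpitser & Pearl, 2005). Separating increasing from decreasing arguments is a standard device in the study of monotone systems (Enciso, Smith & Sontag, 2006).

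## 5 Choice Points

Stay in the signed setting. Suppose that $C$ and $E$ each have two values, one default and one deviant, and call their actual values '1'. The other variables may have any finite ranges.

With the minimal package, only $C$ and $E$ are essential. However large the model, its reduct has one of three equations:

$$E:=1,\qquad\qquad E:=C^+,\qquad\qquad E:=C^+\vee\neg C^-.$$

The first is settled by Connection. The second is counterfactual dependence, and the third has the shape of preemption. Each of these two comes in four versions, according as $C$'s and $E$'s values are default or deviant. So a maximally invariant theory is completely determined, on all such models, by eight cases.

Gallow's verdicts settle five of them. Without dependence, he requires both $C$ and $E$ to be deviant, which decides the four versions of the third equation. And he accepts the second as causation when both are deviant (his figure 15). The remaining three cases are omission, prevention, and prevention by omission, which are just the cases he leaves to the reader's discretion. Here, then, we have an exact sense in which invariance and a few judgments determine the theory.

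There is a price. This theory counts $C$ as a cause in (ii) and (iii), and any attempt to avoid that loses the result. Suppose that a theory accepts Connection, Preemption, and either Switch or Short Circuit. Give me any finite list of models. Then there are continuum many theories which accept the same package, agree with it on the list, and survive every removal that it survives. (See **Proposition 4**.) These rivals needn't be attractive. But neither further cases nor further invariance of this kind will eliminate them all.

So we face a choice. We can have a theory which is forced upon us by invariance and a handful of cases, or we can distinguish preemption from switches and short circuits. If we take the second course, we can still have maximal invariance. But the case for any particular theory must then rest upon some further general principle.

## A Technicalities

Fix a setting and a package. Two paths are *parallel* if they have the same first variable and the same last variable. By acyclicity, the variables shared by two paths occur in the same order on both.

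**Proposition 1.** *In any setting, and for any package, a theory which accepts the package survives only admissible removals.*

*Proof.* Suppose the removal of $\mathbf H$ from $\Gamma$ is inadmissible. Take a conflict which violates (a) or (b), with departure $D$ and return $R$. Add a path from $C$ to $D$ and a path from $R$ to $E$. By acyclicity, these meet the conflict only at $D$ and $R$, and don't meet each other. Give signs to any unsigned arrows on these paths, so that the two sides of the conflict have opposite signs.

Define a two-valued model $\mathcal M$ as follows. Let $C=1$. A variable with one incoming arrow on the chosen paths copies or negates its parent, according to that arrow's sign. $R$ is the disjunction of its two parents, each negated if its arrow is negative. All other variables are isolated. As functions of $D$, the two disjuncts are $D$ and $\neg D$. So $\mathcal M$ is a conflict model which fits $\Gamma$. We are still free to say which value of each variable is deviant.

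Let $D'$ be the last variable outside $\mathbf H$ on the path from $C$ to $D$. Let $R'$ be the first variable outside $\mathbf H$ on the path from $R$ to $E$.

If the conflict's interior is contained in $\mathbf H$, make all actual values deviant. By Preemption, $C$ caused $E$ in $\mathcal M$. In $\mathcal M^{-\mathbf H}$, the equation for $R'$ is constant. By Connection, $C$ didn't cause $E$ there.

Otherwise, either $D\in\mathbf H$ and the package includes Switch, or $R\in\mathbf H$ and it includes Short Circuit. Make the actual value of that one variable default, and all other actual values deviant. Then $C$ didn't cause $E$ in $\mathcal M$. But $\mathcal M^{-\mathbf H}$ is a conflict model, with departure $D'$ and return $R'$, in which all actual values are deviant. By Preemption, $C$ caused $E$ there.

All of these models belong to all three settings. □

From here on, assume that in the Boolean setting the package includes Short Circuit.

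A *circuit* is like a model, except that $C$ has no incoming arrows, and there may be several arrows from $X$ to $Y$, each feeding its own argument of $\phi_Y$. An arrow is *idle* if its head's function doesn't vary with its argument. We regard a model as a circuit by replacing $C$'s equation with its actual value. There are three *trimming* steps:

- (t1) Delete an idle arrow.
- (t2) Delete a variable other than $C,E$ which has no incoming arrows, substituting its value for the arguments it fed.
- (t3) Delete a variable other than $C,E$ which has no outgoing arrows, along with its incoming arrows.

A circuit is *trimmed* if no step applies. In a trimmed circuit, either $C$ and $E$ stand alone, or everything lies on a path from $C$ to $E$.

Let $\mathbf K$ be a set of variables containing $C$ and $E$. A $\mathbf K$-*link* is a path of one or more arrows whose ends, and no other variables, are in $\mathbf K$. To *unfold* a circuit $\mathcal N$ to $\mathbf K$, substitute away the other variables, giving each resulting occurrence of a variable its own argument. This yields one arrow for each link. If $\sim$ is an equivalence relation which relates only parallel links, let $\mathcal N[\mathbf K,\sim]$ be the result of unfolding and then identifying the arguments of related links. Actual values and defaults are retained. A path in $\mathcal N[\mathbf K,\sim]$ *lifts* to a path in $\mathcal N$ by choosing a link for each of its arrows.

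**Lemma 1.** *Trimming any circuit $\mathcal N$ has a unique outcome, $\operatorname{tr}\mathcal N$. Moreover,*
$$\operatorname{tr}(\mathcal N[\mathbf K,\sim])=\operatorname{tr}((\operatorname{tr}\mathcal N)[\mathbf K,\sim]),$$
*where on the right $\mathbf K$ and $\sim$ are restricted to what remains.*

*Proof.* Each step shrinks the circuit. If two steps are available, then after either one the other remains available or has been subsumed, and both orders give the same result. Uniqueness follows from Newman's (1942) lemma, that a terminating, locally confluent reduction has unique normal forms.

For the second claim, consider one step performed before unfolding. If it deletes an idle arrow, then the unfolded functions didn't vary with the links through that arrow. So the step at most deletes idle arrows from $\mathcal N[\mathbf K,\sim]$. If it deletes a variable outside $\mathbf K$, it makes no difference to $\mathcal N[\mathbf K,\sim]$. If it deletes a variable in $\mathbf K$, then that variable has no incoming arrows, or no outgoing arrows, in $\mathcal N[\mathbf K,\sim]$. So the same step can be performed afterwards. □

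In a trimmed circuit, call an arrow or its argument *signed* if its head's function is non-decreasing in it (sign $+$) or non-increasing in it (sign $-$). In the signed setting, all arrows of $\operatorname{tr}\mathcal M$ are signed. In the Boolean setting, we need to organize the unsigned ones.

Let $\phi$ be a Boolean function with no idle arguments. A non-empty set $S$ of arguments is a *module* if $\phi=\psi(\chi(S),\text{the rest})$ for some Boolean $\psi$ and $\chi$. Some way of fixing the arguments outside $S$ leaves a non-constant function, and any such function is $\chi$ or $\neg\chi$. Call $\chi$ the *inner function*. A *block* is a module whose inner function is signed in every argument. Every singleton is a block.

I will use Ashenhurst's theorem (1959; see also Bioch, 2002). If $S$ and $S'$ are modules which intersect, and neither contains the other, then $S\cup S'$ is a module with inner function

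$$\alpha(S\setminus S')\circ\beta(S\cap S')\circ\gamma(S'\setminus S),$$

where $\alpha,\beta,\gamma$ are non-constant and $\circ$ is one of $\wedge$, $\vee$, and exclusive disjunction.

**Lemma 2.** *Let $\phi$ be a Boolean function with no idle arguments.*

*(a) In any block, either no argument is signed in $\phi$, or all are. In the latter case, their signs agree with their signs in the inner function, up to a common reversal.*

*(b) If one block contains another, then the signs in their inner functions agree on the smaller block, up to a common reversal.*

*(c) The union of two intersecting blocks is a block.*

*Proof.* (a) If $\psi$ is signed in its first argument, multiply the signs in $\chi$ by that sign. Otherwise, $\phi$ restricts to $\chi$ for one setting of the rest and to $\neg\chi$ for another, so no argument in the block is signed.

(b) Up to negation, the smaller block's inner function is a restriction of the larger's.

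(c) We may assume that neither block contains the other, and apply Ashenhurst's theorem. Up to negation, $\alpha\circ\beta$ and $\beta\circ\gamma$ are non-constant restrictions of $\phi$ to the two blocks. So they are signed in every argument. This excludes exclusive disjunction, and shows that $\alpha,\beta$, and $\gamma$ are signed in every argument. So is $\alpha\circ\beta\circ\gamma$. □

We may therefore partition the arrows into any variable into *groups*. The signed arrows, if any, form one group. The maximal blocks of unsigned arrows form the others. Give each unsigned arrow a *local sign*, its sign in a chosen inner function for its group. By Lemma 2, every block lies within one group, and the signs in its inner function agree with that group's signs up to a common reversal.

In a trimmed circuit, every path is *concordant* with itself. Distinct parallel paths are concordant under the following conditions.

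- *Bare setting:* never.
- *Signed setting:* iff they have the same sign.
- *Boolean setting:* iff all their arrows except perhaps the last are signed, their last arrows are in the same group, and the products of their signs agree (using local signs for unsigned last arrows).

This is an equivalence relation. A *conflict* in a trimmed circuit $\mathcal N$ is a pair of parallel, non-concordant paths which share no interior variable. Define the set of essential variables, $\operatorname{Ess}\mathcal N$, from these conflicts, as in §3.

In the Boolean setting,

$$\text{every arrow into an inessential variable is signed.}\tag{1}$$

For suppose that $Y$ has an unsigned incoming arrow. If $Y$ had just one group, then $\phi_Y$ would be that group's inner function or its negation, and so signed in every argument. So $Y$ has arrows from two groups. Extend each backwards to a path from $C$, and cut both paths at their last shared variable before $Y$. This gives a conflict with return $Y$. Since the package includes Short Circuit, $Y$ is essential.

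For trimmed $\mathcal N$, write $\mathcal N\Rightarrow\mathcal N'$ if $\mathcal N'=\operatorname{tr}(\mathcal N[\mathbf K,\sim])$, where $\mathbf K\supseteq\operatorname{Ess}\mathcal N$ and $\sim$ relates only concordant links. Write $\mathcal N^*$ for the result when $\mathbf K=\operatorname{Ess}\mathcal N$ and $\sim$ relates all concordant links.

**Lemma 3.** *Let $\mathcal N$ be trimmed.*

*(a) Suppose that two parallel paths are not concordant, and all their shared interior variables are inessential. Then their stretches between some two consecutive shared variables form a conflict.*

*(b) Suppose that $\mathcal N\Rightarrow\mathcal N'$. If two parallel paths in $\mathcal N'$ have concordant lifts, then they are concordant in $\mathcal N'$. In the signed setting, all arrows of $\mathcal N'$ are signed.*

*Proof.* (a) Corresponding stretches share no interior variable. So if no pair of them is a conflict, every pair is concordant. In the bare setting, the paths are then equal. In the signed setting, they have the same sign. In the Boolean setting, all arrows of a stretch except perhaps its last are signed. (Equal stretches are single arrows.) By (1), its last arrow is signed too, unless it is the final stretch. Multiplying signs shows that the paths are concordant. Each case contradicts the hypothesis.

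(b) If the lifts are equal, so are the paths. This settles the bare setting.

In the other settings, consider a fully signed link. Its argument occurs just once in the unfolded function, which is therefore monotone in it, in the direction of the link's sign. It is identified only with arguments of the same sign, which preserves this monotonicity. So does trimming. Hence, if its arrow survives in $\mathcal N'$, it has the link's sign. This settles the signed setting, and the Boolean setting when the lifts are fully signed.

Suppose, finally, that the lifts end in a group $S$ of unsigned arrows into $Y$, with inner function $\chi$. By (1), all but the last arrow of any link is signed. The links ending in $S$ enter $Y$'s unfolded function only through a composite of $\chi$ with signed functions. This composite is monotone in each link, in the direction of the product of the link's signs. These links are identified only with each other, and only when those products agree. Identification and trimming therefore preserve this form. So the surviving arrows form a block in $\mathcal N'$, whose inner function has those products as its signs.

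By Lemma 2, the last arrows of our two paths lie in one group of $\mathcal N'$, with those signs up to a common reversal. Their earlier arrows lift to fully signed links, and have the signs of those links. So the paths are concordant. □

**Lemma 4.** *If $\mathcal N\Rightarrow\mathcal N'$, then $\operatorname{Ess}\mathcal N'\subseteq\operatorname{Ess}\mathcal N$ and $\mathcal N'\Rightarrow\mathcal N^*$.*[6]

*Proof.* Let $\mathcal Q=\mathcal N[\mathbf K,\sim]$ and $\mathcal N'=\operatorname{tr}\mathcal Q$. Take a conflict in $\mathcal N'$ from $X$ to $Y$, and lift its two sides. By Lemma 3(b), the lifts are not concordant. Their shared interior variables lie outside $\mathbf K$, so are inessential. By Lemma 3(a), there is a conflict in $\mathcal N$ between two consecutive shared variables. If the package includes Switch, its departure is essential, and so must be $X$. If the package includes Short Circuit, its return is essential, and so must be $Y$. This proves the inclusion.

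Now let $\mathbf K_0=\operatorname{Ess}\mathcal N$. Any $\mathbf K_0$-link of $\mathcal Q$ lifts to $\mathbf K_0$-links of $\mathcal N$, and these are all concordant with one another. For they differ by replacing $\mathbf K$-links with concordant ones, and in the Boolean setting (1) ensures that only their last arrows can be unsigned. Let $\approx$ relate two $\mathbf K_0$-links of $\mathcal Q$ iff their lifts are concordant.

Each $\mathbf K_0$-link of $\mathcal N$ is a lift of exactly one $\mathbf K_0$-link of $\mathcal Q$, and substituting in two stages gives the same functions as substituting in one. So $\operatorname{tr}(\mathcal Q[\mathbf K_0,\approx])=\mathcal N^*$. By Lemma 1, $\mathcal N^*=\operatorname{tr}(\mathcal N'[\mathbf K_0,\approx])$. We have seen that $\mathbf K_0\supseteq\operatorname{Ess}\mathcal N'$. And, by Lemma 3(b), $\approx$ relates only links which are concordant in $\mathcal N'$. So $\mathcal N'\Rightarrow\mathcal N^*$. □

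Order circuits by their number of variables, and then by their number of arrows. If $\mathcal N\Rightarrow\mathcal N'$, then $\mathcal N'$ is either $\mathcal N$ or smaller. So the sequence $\mathcal N,\mathcal N^*,\mathcal N^{**},\ldots$ is eventually constant. Call its final value $\rho(\mathcal N)$. The *reduct* of a model $\mathcal M$ is $\rho(\operatorname{tr}\mathcal M)$. The construction is unaffected by renaming or by reversing the order on a range, since neither changes which paths are concordant.

**Proposition 2.** *Admissible removals preserve reducts. Reduced Production accepts the package and survives every admissible removal, with or without the clause that counterfactual dependence suffices.*

*Proof.* We first show that

$$\text{if }\mathcal N\Rightarrow\mathcal N',\text{ then }\rho(\mathcal N')=\rho(\mathcal N).\tag{2}$$

Use induction on the size of $\mathcal N$. If $\mathcal N'=\mathcal N$, there is nothing to prove. Otherwise, $\mathcal N'$ is smaller, and $\mathcal N'\Rightarrow\mathcal N^*$ by Lemma 4. By the inductive hypothesis, $\rho(\mathcal N')=\rho(\mathcal N^*)$, which is $\rho(\mathcal N)$.

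Suppose that $\mathcal M$ fits $\Gamma$, and the removal of $\mathbf H$ is admissible. Let $\mathcal N=\operatorname{tr}\mathcal M$, and let $\mathbf K$ consist of its variables outside $\mathbf H$. Every arrow of $\mathcal N$ is relevant in $\Gamma$, and if it is signed in $\Gamma$, it has the same sign in $\mathcal N$. So every conflict in $\mathcal N$ is a conflict in $\Gamma$. By clause (a) of admissibility, $\mathbf K\supseteq\operatorname{Ess}\mathcal N$.

Any two parallel $\mathbf K$-links are concordant. Otherwise, Lemma 3(a) would give a conflict with its interior in $\mathbf H$, contrary to clause (b). Now, ordinary removal is just unfolding followed by the identification of all parallel links. By Lemma 1, then, $\mathcal N\Rightarrow\operatorname{tr}(\mathcal M^{-\mathbf H})$. By (2), $\mathcal M$ and $\mathcal M^{-\mathbf H}$ have the same reduct. So Reduced Production survives the removal.

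It accepts Connection, since a model with no path from $C$ to $E$ has no such path in its reduct. A conflict model, once trimmed, has exactly one conflict. Its reduct contains $C$, $E$, the departure if the package includes Switch, and the return if it includes Short Circuit. These variables form a chain, with one doubled arrow. Each single arrow copies or negates. At the doubled arrow, we have a conjunction or disjunction of two literals with opposite actual values, and changing one of the two arguments changes the result. So there is a productive path iff every variable in the reduct has a deviant value. This gives Preemption, and gives Switch and Short Circuit whenever they are in the package.

Finally, no removal affects whether $E$ counterfactually depends upon $C$. And there is no such dependence in a conflict model, or in a model without a path from $C$ to $E$. So the extra clause disturbs nothing. □

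**Proposition 3.** *In the bare and signed settings, a theory survives every admissible removal iff its verdict depends only upon the reduct.*

*Proof.* The 'if' direction follows from Proposition 2. For the converse, let $T$ survive every admissible removal. Given a circuit $\mathcal N$, let $\widehat{\mathcal N}$ be the model obtained by inserting on each arrow a *relay*, a new variable which copies the arrow's tail. We will show that $T$ gives $\mathcal M$ the same verdict as the model obtained in this way from its reduct. In the signed setting, the diagrams below carry the signs inherited from $\mathcal M$, with arrows into relays positive.

*Step 1: trimming.* Every conflict in a diagram has an interior variable, and that variable is relevant. So removing irrelevant variables is admissible. Removing them from $\mathcal M$ leaves a model in which $C$ is exogenous, and which trims to $\operatorname{tr}\mathcal M$. Inserting relays into a model doesn't change $T$'s verdict either. For relays are never the ends of conflicts, and every conflict has one of the original variables in its interior.

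Each trimming step on a circuit $\mathcal Q$ corresponds to removing irrelevant variables from $\widehat{\mathcal Q}$: the relay on an idle arrow, or a deleted variable together with its relays. So $T(\widehat{\mathcal Q})=T(\widehat{\operatorname{tr}\mathcal Q})$. In particular, $T(\mathcal M)=T(\widehat{\operatorname{tr}\mathcal M})$.

*Step 2: unfolding one variable.* Let $\mathcal N$ be trimmed, let $V$ be inessential, and let $\mathcal Q$ come from substituting $V$ away, with no identifications. The conflicts of $\widehat{\mathcal N}$ correspond to those of $\mathcal N$, and each has a relay in its interior. So we may admissibly remove $V$ from $\widehat{\mathcal N}$. Each of $V$'s outgoing relays $b$ is now a function of its incoming relays $a$. Insert a new relay $r_{ab}$ on each arrow $a\to b$. By Step 1, the verdict is unchanged.

Removing all the $a$'s and $b$'s now gives $\widehat{\mathcal Q}$, and this removal is admissible. An $a$ has one parent, so it is not a return. A $b$ has one child, so it is not a departure. A conflict departing from an $a$ would run through distinct $b$'s, and so give a conflict in $\mathcal N$ departing from $V$. A conflict returning at a $b$ would run through distinct $a$'s, and so give one returning at $V$. Since $V$ is inessential, so are the $a$'s and $b$'s. And any conflict with an $a$ or a $b$ in its interior also has some $r_{ab}$ in its interior. So $T(\widehat{\mathcal N})=T(\widehat{\mathcal Q})$.

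*Step 3: identifying arrows.* This is needed only in the signed setting. Let $\mathcal N$ be trimmed, and let $\mathcal Q$ come from identifying parallel arrows with the same sign. For each class of such arrows from $X$ to $Y$, insert into $\widehat{\mathcal N}$ one new relay between $X$ and the old relays of that class. Removing the new relays gives $\widehat{\mathcal N}$, and removing the old ones gives $\widehat{\mathcal Q}$.

No relay is a return, and no old relay is a departure. Two paths which separate at a new relay meet again at $Y$ with the same sign, so no new relay is a departure either. Hence every conflict has both kinds of relay in its interior, and both removals are admissible. So $T(\widehat{\mathcal N})=T(\widehat{\mathcal Q})$.

Start from $\operatorname{tr}\mathcal M$. So long as $\mathcal N\ne\mathcal N^*$, there is an inessential variable or a pair of distinct concordant arrows. Apply Step 2 or Step 3, and trim. This shrinks the circuit and preserves $T$'s verdict. By (2), it also preserves the reduct. So the process ends at the reduct of $\mathcal M$. □

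**Proposition 4.** *In the signed setting:*

*(a) Take the minimal package, and consider the models in which $C$ and $E$ each have two values, one default and one deviant. On these models, a maximally invariant theory is determined by its verdicts on the eight cases of §5. Preemption fixes one of these verdicts, and all $2^7$ choices for the others occur.*

*(b) Let $T$ accept a package which includes Switch or Short Circuit, and take any finite set of models. There are continuum many theories which accept the package, agree with $T$ on those models, and survive every removal that $T$ survives.*

*Proof.* (a) The reduct contains only $C$ and $E$, with at most one arrow of each sign. Rename values so that $C=E=1$. Then $E:=g(C^+,C^-)$, where $g$ is non-decreasing in its first argument, non-increasing in its second, and $g(1,1)=1$. It follows that $g(1,0)=1$ and $g(0,1)\le g(0,0)$. The three possibilities for the pair $(g(0,1),g(0,0))$ are $(1,1)$, $(0,0)$, and $(0,1)$. They give the three equations of §5.

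By Proposition 3, a maximally invariant theory depends only upon this equation and the defaults of $C$ and $E$. The first equation is the reduct of a model with no path from $C$ to $E$, so Connection settles it. Every model covered by Preemption reduces to the third equation, with $C$ and $E$ deviant. The other seven verdicts are unconstrained by the package. By Proposition 2, any choice of them is maximally invariant when extended to the remaining models by the verdict 'no'.

(b) Let $\mathcal M_n$ have $X_0=C=1$ and $X_n=E$, with 1 deviant, 0 default, and

$$B_i:=\neg X_{i-1},\qquad X_i:=X_{i-1}\vee B_i\qquad(1\le i\le n).$$

Each $X_i$ other than $C$ and $E$ is both a departure and a return. So the reduct has $n+1$ variables, with equations $X_i:=X_{i-1}^+\vee\neg X_{i-1}^-$.

The models mentioned in the package have reducts with at most four variables. Choose $m\ge4$ which also exceeds the number of variables in each of the given models. For any set $S$ of integers greater than $m$, let $T_S$ reverse $T$'s verdict on just those models which have the same reduct as $\mathcal M_n$, up to notation, for some $n\in S$.

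Distinct sets give distinct theories. Each $T_S$ accepts the package and agrees with $T$ on the given models. Any removal which $T$ survives is admissible, by Proposition 1. So it preserves reducts, by Proposition 2. So $T_S$ survives it as well. □

[6] The strategy of completing an arbitrary simplification to a fixed, maximal one is borrowed from Takahashi's (1995) proof of the Church–Rosser theorem.
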